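\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{etoolbox}
\AtEndEnvironment{proof}{\qed}
\usepackage{hyperref}

\newcommand{\Reals}{\mathbb{R}}

\begin{document}
\title{A Short Proof for Constant-Approximate, Constant-Strategyproof, and Lipschitz Two-Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Two-Facility Location}
\institute{}
\maketitle

\begin{abstract}
We consider deterministic mechanisms that place two facilities in the plane to serve $n$ agents on the real line, under the Manhattan distance. Fullerton, Hu, and Plaxton gave such a mechanism with three guarantees: the social cost is within a constant factor of optimal, lying reduces an agent's cost by at most a constant factor, and the output is an $O(1)$-Lipschitz function of the reports in the $\ell_1$ norm. We give a short, self-contained proof of their theorem for the same mechanism, with constants $15$, $60$, and $34$, respectively. The incentive bound follows from the observation that truthful reporting minimizes the Mettu--Plaxton radius at an agent's location, when the opening cost is taken to be the optimal social cost. The Lipschitz bound follows from an identity that lets us compare any two profiles directly, without calculus.

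\keywords{Facility Location Problem \and Mechanism Design}
\end{abstract}

\section{Introduction}

In the two-facility location problem, $n$ agents report positions on the real line and a mechanism chooses two sites. Each agent pays the distance to the closer site, and the total payment is called the social cost. One would like this total to be small, and one would like the mechanism to be strategyproof, meaning that a false report never helps the agent who makes it. For deterministic mechanisms that build on the line, these goals conflict: the best approximation ratio compatible with strategyproofness is $\Theta(n)$~\cite{FT,LSWZ,PT}.

Fullerton, Hu, and Plaxton~\cite{FHP} showed that a constant ratio is attainable if the facilities may be built in the plane and a lie is allowed to help by a constant factor. Their mechanism $M_3$ lifts an optimal solution off the line, and is constant-approximate and constant-strategyproof \cite[Theorem~1]{FHP}. Their strongest result is that a more elaborate mechanism, $M_4$, has both of these properties and is also constant-Lipschitz \cite[Theorem~2]{FHP}.

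Two parts of their proof are long. To bound the gain from lying, they first analyze $M_3$ and then compare $M_4$ with $M_3$ through a case analysis. To obtain the Lipschitz bound, they move one agent at a time, refine a partition of that agent's range in six stages until all relevant functions are differentiable on each piece, and estimate the derivatives. This second part takes two appendices and fifteen lemmas. We know of no other proof.

\subsection{Our Contributions}

We prove both theorems for the original mechanisms, replacing each of the two long parts by a short argument.

For strategyproofness, we attach a radius to every location on the line. A constant-approximate solution has a facility within a constant multiple of this radius, and no agent can shrink the radius at their own location by lying. Hence any constant-approximate mechanism is constant-strategyproof if the height of each facility is at least a constant fraction of the radius beneath it (Lemma~\ref{lem:criterion}). This condition concerns one profile at a time, and it takes a few lines to check for either mechanism. The analysis of $M_4$ no longer involves $M_3$.

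For Lipschitz continuity, the difficulty is that the heights in $M_4$ depend on weights that are sums of $n$ truncated fractions. We observe that these sums have a closed form (Lemma~\ref{lem:weights}(b)). Two arbitrary profiles can then be compared by one short computation (Lemma~\ref{lem:lip4}).

We find that $M_4$ is $15$-approximate, $60$-strategyproof, and $34$-Lipschitz (Theorem~\ref{thm:main}), and we lower the strategyproofness factor known for $M_3$ from $6+3\sqrt3$ to $6$ (Theorem~\ref{thm:three}). Mechanisms $M_1$ through $M_4$ are all due to~\cite{FHP}. So are the approximation bounds and the elementary counting estimates, which we prove again in essentially the same way (Lemmas~\ref{lem:count}, \ref{lem:cost2}, \ref{lem:weights}(a), and~\ref{lem:cost4}). No result of~\cite{FHP} is assumed.

\subsection{Related Work}

\subsubsection{Radii in Facility Location}
Mettu and Plaxton~\cite{MP} introduced the radius that we use, in an approximation algorithm for facility location with opening costs. We write it as the least average cost of a star, the form familiar from greedy algorithms~\cite{JMMSV}. P\'al and Tardos~\cite{PalT} used the same quantity to design cost-sharing mechanisms with payments. Our problem has no opening cost, and we let the optimal social cost play that role. This cost depends on the reports, and Lemma~\ref{lem:truth} shows that an agent cannot exploit the dependence.

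\subsubsection{Strategyproofness Relaxations}
Oomine et al.~\cite{OSN} studied the multiplicative relaxation of strategyproofness for an obnoxious facility. The other relaxation, in which facilities may leave the space occupied by the agents, has since been studied by Gomes et al.~\cite{GKSS} and by Nguyen et al.~\cite{NPS}. They obtain exactly strategyproof mechanisms for a single facility under the maximum-cost objective.

\section{Preliminaries}

Let $n\geq2$, let $[n]=\{1,\ldots,n\}$, and write $x^+$ for $\max(0,x)$. A \emph{profile} is a vector $\pi$ in $\Reals^n$, and $\mu(\pi)$ denotes the mean of its components. A profile is \emph{trivial} if all agents share one location.\footnote{Profiles are sorted in~\cite{FHP}. The mechanisms ignore the order of the agents, so our statements for arbitrary vectors imply the statements for sorted ones.}

For a real number $x$ and a point $p=(a,b)$, let $d(x,p)=|x-a|+|b|$.\footnote{Using the Euclidean distance instead loses at most a factor of $\sqrt2$ in our bounds.} A \emph{solution} $\tau=(\tau_1,\tau_2)$ is a pair of points, the facilities, listed in lexicographic order. Let $d(x,\tau)=\min_\ell d(x,\tau_\ell)$; throughout, $\ell$ ranges over $\{1,2\}$. The \emph{social cost} is $C(\pi,\tau)=\sum_i d(\pi_i,\tau)$, and $C(\pi)$ denotes its minimum over all solutions. Since $|d(x,\tau)-d(y,\tau)|\leq|x-y|$ for every $\tau$, any two profiles in $\Reals^n$ satisfy
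\begin{equation}\label{eq:opt}
|C(\pi)-C(\pi^*)|\leq\|\pi-\pi^*\|_1.
\end{equation}

A \emph{mechanism} $M$ assigns a solution to each profile. It is
\begin{enumerate}
\item \emph{$\alpha$-approximate} if $C(\pi,M(\pi))\leq\alpha C(\pi)$ for all $\pi$;
\item \emph{$\alpha$-strategyproof} if $d(\pi_i,M(\pi))\leq\alpha\, d(\pi_i,M(\pi^*))$ whenever $\pi$ and $\pi^*$ agree outside component $i$;
\item \emph{$\alpha$-Lipschitz} if $\|M(\pi)-M(\pi^*)\|_1\leq\alpha\|\pi-\pi^*\|_1$ for all $\pi$ and $\pi^*$, where solutions are viewed as vectors in $\Reals^4$.
\end{enumerate}
The prefix ``constant-'' means that the property holds for some $\alpha$ independent of $n$. We also apply the third term to real-valued functions of the profile. Note that the minimum or maximum of two $\alpha$-Lipschitz functions is $\alpha$-Lipschitz.

We usually omit the argument $\pi$, and we mark with a star any quantity evaluated at $\pi^*$. For example, $C=C(\pi)$ and $C^*=C(\pi^*)$. We write $\delta$ for $\|\pi-\pi^*\|_1$.

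\section{Facility Location in $\Reals$}

\subsection{Mechanism $M_1$}

Mechanism $M_1$ returns a minimum-cost solution $((a_1,0),(a_2,0))$. On a trivial profile it puts both facilities at the agents' location, and otherwise it takes the lexicographically first optimum. Let $S_\ell$ be the set of agents whose nearer facility is $a_\ell$, with ties going to $S_1$. If the profile is nontrivial, then both sets are nonempty, because an unused facility could be moved to an agent with positive cost. Optimality also implies that $a_\ell$ is a median of the locations in $S_\ell$. That is, at least half of these locations are at most $a_\ell$, and at least half are at least $a_\ell$.

\subsection{Mechanism $M_2$}

Define
\[
L(x)=\sum_i(x-\pi_i)^+\qquad\text{and}\qquad R(x)=\sum_i(\pi_i-x)^+.
\]
Let $h_1$ be the largest solution of $L(x)=C$, and let $h_2$ be the smallest solution of $R(x)=C$. Thus $L(x)\leq C$ exactly when $x\leq h_1$, and $R(x)\leq C$ exactly when $x\geq h_2$. Mechanism $M_2$ returns $((f_1,0),(f_2,0))$, where
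\[
f_1=\min(h_1,\mu)\qquad\text{and}\qquad f_2=\max(h_2,\mu).
\]
Let $\Delta=f_2-f_1$. Since $L(\mu)=R(\mu)$, the conditions $\mu\leq h_1$ and $\mu\geq h_2$ are equivalent. Hence \emph{if $\Delta>0$, then $f_1=h_1$ and $f_2=h_2$}.

Let $q_i$ be the element of $[f_1,f_2]$ nearest to $\pi_i$. Then
\begin{equation}\label{eq:tails}
\sum_i|\pi_i-q_i|=L(f_1)+R(f_2)\leq2C.
\end{equation}
Let $N_1=\{i\mid\pi_i\leq h_1\}$, let $N_2=\{i\mid\pi_i\geq h_2\}$, and let $n_\ell=|N_\ell|$. The leftmost agent belongs to $N_1$ and the rightmost to $N_2$, so $n_\ell\geq1$. By the definition of $h_\ell$,
\begin{equation}\label{eq:outer}
\sum_{i\in N_\ell}|h_\ell-\pi_i|=C.
\end{equation}
Below, ``by symmetry'' refers to reflecting the line, which exchanges the roles of the two facilities.

\begin{lemma}\label{lem:count}
We have $a_1\leq h_1$, $h_2\leq a_2$, $|S_\ell|\leq2n_\ell$, and $n\leq4n_1n_2$.
\end{lemma}
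\begin{proof}
Under $M_1$, the agents to the left of $a_1$ pay $L(a_1)$ in total. Thus $L(a_1)\leq C$, and so $a_1\leq h_1$. As $a_1$ is a median, at least half of $S_1$ lies in $N_1$. The same reasoning applies on the right. Finally, $n=|S_1|+|S_2|\leq2n_1+2n_2\leq4n_1n_2$.
\end{proof}

\begin{lemma}\label{lem:cost2}
Mechanism $M_2$ is $3$-approximate.
\end{lemma}
\begin{proof}
By~\eqref{eq:tails}, the agents outside the open interval $(f_1,f_2)$ pay at most $2C$. If this interval is nonempty, then $a_1\leq f_1<f_2\leq a_2$ by Lemma~\ref{lem:count}, so the agents inside it pay no more than they do under $M_1$.
\end{proof}

\begin{lemma}\label{lem:lip2}
Any two profiles satisfy $h_1-h_1^*\leq2\delta/n_1^*$. Moreover, $f_1$ and $f_2$ are $2$-Lipschitz, and hence $\Delta$ is $4$-Lipschitz.
\end{lemma}
\begin{proof}
We have $\sum_{i\in N_1^*}(h_1-\pi_i)\leq L(h_1)=C$, while $\sum_{i\in N_1^*}(h_1^*-\pi_i^*)=C^*$ by~\eqref{eq:outer}. Subtracting and using~\eqref{eq:opt}, we get
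\[
n_1^*(h_1-h_1^*)\leq C-C^*+\delta\leq2\delta.
\]
Since the two profiles can be exchanged, $h_1$ is $2$-Lipschitz, and by symmetry so is $h_2$. The remaining claims follow because $\mu$ is $(1/n)$-Lipschitz.
\end{proof}

When $\Delta>0$, the \emph{weights} of the two facilities are
\[
w_1=\sum_i\frac{f_2-q_i}{\Delta}\qquad\text{and}\qquad w_2=\sum_i\frac{q_i-f_1}{\Delta}.
\]
Every term of these sums lies in $[0,1]$. Part~(b) of the next lemma says that moving each agent from $\pi_i$ to $q_i$ preserves the mean.

\begin{lemma}\label{lem:weights}
If $\Delta>0$, then \textup{(a)} $n_\ell\leq w_\ell\leq2n_\ell+C/\Delta$, and \textup{(b)} $w_2\Delta=n(\mu-h_1)$.
\end{lemma}
\begin{proof}
(a) By symmetry, take $\ell=2$. Each agent in $N_2$ contributes $1$ to $w_2$, which gives the lower bound. For the upper bound we use Lemma~\ref{lem:count}. The agents in $S_2$ contribute at most $|S_2|\leq2n_2$. Since $a_1\leq f_1$, an agent $i$ in $S_1$ contributes at most $(\pi_i-f_1)^+/\Delta\leq|\pi_i-a_1|/\Delta$, and these terms add up to at most $C/\Delta$.

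(b) We have $\sum_i(q_i-\pi_i)=L(h_1)-R(h_2)=C-C=0$. Hence $w_2\Delta=\sum_iq_i-nh_1=n\mu-nh_1$.
\end{proof}

\section{Facility Location in $\Reals^2$}

\subsection{A Criterion for Constant-Strategyproofness}\label{sec:criterion}

For a profile $\pi$, define the \emph{radius} at a real number $y$ as
\begin{equation}\label{eq:radius}
r(y)=\min_{\emptyset\neq S\subseteq[n]}\ \frac{C+\sum_{j\in S}|y-\pi_j|}{|S|}.
\end{equation}
This is the radius of~\cite{MP} for opening cost $C$, which is usually defined through the equation $\sum_j(r-|y-\pi_j|)^+=C$. We use only~\eqref{eq:radius}. The triangle inequality gives $r(y)\leq|y-a|+r(a)$ for all $y$ and $a$.

\begin{lemma}\label{lem:near}
If $\alpha\geq1$ and $C(\pi,\tau)\leq\alpha C$, then $d(y,\tau)\leq\alpha\,r(y)$ for all $y$.
\end{lemma}
\begin{proof}
Average the inequality $d(y,\tau)\leq d(\pi_j,\tau)+|y-\pi_j|$ over all $j$ in a set $S$ that attains the minimum in~\eqref{eq:radius}.
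\end{proof}

The next lemma states that an agent minimizes the radius at their own location by telling the truth.

\begin{lemma}\label{lem:truth}
If $\pi$ and $\pi^*$ agree outside component $i$, then $r(\pi_i)\leq r^*(\pi_i)$.
\end{lemma}
\begin{proof}
Let $y=\pi_i$, let $\rho=r^*(y)$, and choose a nonempty set $S$ such that
\[
C^*+\sum_{j\in S}|y-\pi_j^*|=|S|\rho.
\]
Suppose that $i\in S$. Replacing $\pi^*$ by $\pi$ lowers the sum by $|y-\pi_i^*|$, and by~\eqref{eq:opt} it raises the optimal cost by at most this amount. Hence $r(y)\leq\rho$.

Suppose that $i\notin S$, and let $\sigma^*$ be optimal for $\pi^*$. Lemma~\ref{lem:near}, applied to $\pi^*$ with $\alpha=1$, gives $d(y,\sigma^*)\leq\rho$. Therefore $C\leq C(\pi,\sigma^*)\leq C^*+\rho$. Since $|y-\pi_i|=0$, using the set $S\cup\{i\}$ in~\eqref{eq:radius} yields $r(y)\leq(|S|\rho+\rho)/(|S|+1)=\rho$.
\end{proof}

\begin{lemma}\label{lem:criterion}
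Let $\alpha,\beta\geq1$ and let $M$ be an $\alpha$-approximate mechanism. Assume that for every profile $\pi$, each facility $(a,b)$ of $M(\pi)$ satisfies $r(a)\leq\beta b$. Then $M$ is $\alpha\beta$-strategyproof.
\end{lemma}
\begin{proof}
Let $\pi$ and $\pi^*$ agree outside component $i$, let $y=\pi_i$, and let $(a,b)$ be a facility of $M(\pi^*)$ nearest to $y$. By Lemmas~\ref{lem:near} and~\ref{lem:truth},
\[
d(y,M(\pi))\leq\alpha\,r(y)\leq\alpha\,r^*(y)\leq\alpha\bigl(|y-a|+r^*(a)\bigr)\leq\alpha\beta\bigl(|y-a|+b\bigr).
\]
The last expression is $\alpha\beta\,d(y,M(\pi^*))$.
\end{proof}

\subsection{Mechanism $M_3$}

Mechanism $M_3$ agrees with $M_1$ on trivial profiles. On all other profiles, it places facility $\ell$ at $(a_\ell,C/|S_\ell|)$.

\begin{theorem}\label{thm:three}
Mechanism $M_3$ is $3$-approximate and $6$-strategyproof.
\end{theorem}
\begin{proof}
On a trivial profile, the social cost and the radii $r(a_\ell)$ are zero. On any other profile, lifting facility $\ell$ costs the agents in $S_\ell$ at most $C$ in total, and taking $S=S_\ell$ in~\eqref{eq:radius} shows that $r(a_\ell)\leq2C/|S_\ell|$. Thus Lemma~\ref{lem:criterion} applies with $\alpha=3$ and $\beta=2$.
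\end{proof}

\subsection{Mechanism $M_4$}

Mechanism $M_4$ places facility $\ell$ at $(f_\ell,\varphi_\ell)$, where
\[
\varphi_\ell=\max(8C/n,\xi_\ell)\qquad\text{and}\qquad
\xi_\ell=\begin{cases}\min(\Delta,2C/w_\ell)&\text{if }\Delta>0,\\ 0&\text{if }\Delta=0.\end{cases}
\]
We prove one lemma for each of its three properties.

\begin{lemma}\label{lem:cost4}
Mechanism $M_4$ is $15$-approximate.
\end{lemma}
\begin{proof}
Assign each agent to the nearer of $f_1$ and $f_2$, breaking ties arbitrarily, and let $t_\ell$ be the number assigned to $f_\ell$. The horizontal distances total at most $3C$ by Lemma~\ref{lem:cost2}. If $\Delta>0$, then each agent assigned to $f_\ell$ contributes at least $1/2$ to $w_\ell$, so $t_\ell\xi_\ell\leq4C$. This bound also holds if $\Delta=0$. Thus $t_\ell\varphi_\ell\leq\max(8Ct_\ell/n,4C)$, which is at most $4C$ for the smaller group and at most $8C$ for the larger one.
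\end{proof}

\begin{lemma}\label{lem:height}
For every profile, $r(f_\ell)\leq4\varphi_\ell$.
\end{lemma}
\begin{proof}
If $\xi_\ell=\Delta$, take $S=[n]$ in~\eqref{eq:radius}. Since $|f_\ell-\pi_j|\leq\Delta+|q_j-\pi_j|$, inequality~\eqref{eq:tails} gives $r(f_\ell)\leq\Delta+3C/n\leq2\varphi_\ell$.

Otherwise $\xi_\ell=2C/w_\ell<\Delta$. Then $C/\Delta<w_\ell/2$, so $w_\ell\leq4n_\ell$ by Lemma~\ref{lem:weights}(a). Since $f_\ell=h_\ell$, taking $S=N_\ell$ and using~\eqref{eq:outer} gives $r(f_\ell)\leq2C/n_\ell\leq4\xi_\ell\leq4\varphi_\ell$.
\end{proof}

\begin{lemma}\label{lem:lip4}
The functions $\xi_1$ and $\xi_2$ are $15$-Lipschitz.
\end{lemma}
\begin{proof}
By symmetry, it suffices to show that $\xi_2\leq\xi_2^*+15\delta$ for all $\pi$ and $\pi^*$. This is clear if $\Delta=0$. It is also clear if $\xi_2^*=\Delta^*$, because $\xi_2\leq\Delta\leq\Delta^*+4\delta$ by Lemma~\ref{lem:lip2}. So assume that $\Delta>0$, $\Delta^*>0$, and $\xi_2^*=2C^*/w_2^*$.

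Lemmas~\ref{lem:count} and~\ref{lem:weights}(a) give $w_2^*\geq1$ and $n/n_1^*\leq4n_2^*\leq4w_2^*$. Hence, by Lemmas~\ref{lem:weights}(b) and~\ref{lem:lip2},
\[
w_2^*\Delta^*-w_2\Delta=n(\mu^*-\mu)+n(h_1-h_1^*)\leq\delta+2\delta n/n_1^*\leq9\delta w_2^*.
\]
As $\Delta\leq\Delta^*+4\delta$, it follows that $w_2^*\Delta\leq w_2\Delta+13\delta w_2^*$. Multiply this inequality by $\xi_2/\Delta$, which lies in $[0,1]$, and use~\eqref{eq:opt} to obtain
\[
w_2^*\xi_2\leq w_2\xi_2+13\delta w_2^*\leq2C+13\delta w_2^*\leq2C^*+15\delta w_2^*.
\]
Dividing by $w_2^*$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Mechanism $M_4$ is $15$-approximate, $60$-strategyproof, and $34$-Lipschitz.
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:cost4}. By Lemma~\ref{lem:height}, we may apply Lemma~\ref{lem:criterion} with $\alpha=15$ and $\beta=4$, which gives the second. Each $f_\ell$ is $2$-Lipschitz by Lemma~\ref{lem:lip2}, and each $\varphi_\ell$ is $15$-Lipschitz by~\eqref{eq:opt} and Lemma~\ref{lem:lip4}. Summing over the four coordinates gives the third.
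\end{proof}

\section{Concluding Remarks}

Fullerton et al.\ ask how the heights trade social cost against the gain from lying. Lemma~\ref{lem:criterion} gives one side of this tradeoff. If the heights in $M_3$ are multiplied by $\varepsilon\in(0,2]$, then the proof of Theorem~\ref{thm:three} goes through with $\alpha=1+2\varepsilon$ and $\beta=2/\varepsilon$. The resulting mechanism is $(1+2\varepsilon)$-approximate and $(4+2/\varepsilon)$-strategyproof. We do not know whether this dependence on $\varepsilon$ is necessary, and we have not tried to optimize the constants in Theorem~\ref{thm:main}.

The arguments of Section~\ref{sec:criterion} use neither the order of the line nor the number of facilities. The Lipschitz argument uses both, since it treats one facility from each end of the line. It would be interesting to know whether all three guarantees can be achieved together for three or more facilities.

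\end{document}
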